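# Through the Gradient Glass: Averaged Curvature Reaches the Global Minimum of Rough ReLU Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified linear units make the gradient of a training loss rough. Duersch, Catanach, Safonov and Wendt call the resulting structure a gradient glass, and ask how an optimizer should exploit it. We determine the global minimum of a high-dimensional Gaussian gradient glass, with any fixed number of parameter blocks and any Hessian coupling between the blocks. We then show that a dimension-free number of gradient evaluations reaches this minimum to any fixed accuracy per parameter.

The same result holds for the training loss of a sum of any fixed number of ReLUs, with Gaussian inputs and strong label noise, once the subspace of the target is given. For pure noise labels no side information is needed.

Both results follow from one theorem on spherical spin glasses. For a single weight vector, concavity of $(\xi'')^{-1/2}$, where $\xi$ is the covariance function, is known to make the ground state computable. We prove that this criterion may be checked term by term in a system of many coupled weight vectors. ReLU kernels satisfy it.

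## 1 Introduction

We study how low the loss goes in the rough landscapes produced by ReLUs, and whether an efficient method can get there.

Our starting point is a measurement by Duersch et al. (2024). They perturbed each parameter of a network by $\pm\lambda$ and recorded the mean squared change $v(\lambda)$ of the gradient coordinates. A smooth loss would give $v(\lambda)\propto\lambda^2$. They observed
$$v(\lambda)\approx\rho\lambda^p\quad\text{with } p<2,$$
and showed that ReLU boundaries with pseudorandom normals contribute a term with $p=1$. They then derived the step that minimizes an upper bound on the expected loss, in which the glass is a penalty of order $\sqrt\rho\,\lambda^{3/2}$.

That bound treats the step as fixed before the glass is seen. An optimizer that explores the glass can do better. For one block of parameters with zero gradient, the best step of size $\lambda$ *gains* $0.976\ldots\sqrt\rho\,\lambda^{3/2}$ per parameter from the glass (Theorem 6).

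It is not clear that such gains are within reach. In many spin glasses, gradient methods provably stop short of the ground state by an amount proportional to the dimension. The known criterion that excludes this concerns a single weight vector. A network has many weight vectors, coupled through the loss and through shared data. We show that this coupling creates no computational gap.

**Contributions.** Our derivations give:

1. a class of Gaussian losses containing the gradient glass and the noisy training loss of a sum of ReLUs;
2. the exact gain of a method that averages gradients over shrinking neighborhoods;
3. a matching bound on the gain of every parameter configuration, which is our main result;
4. a formula for the global minimum, attained with a dimension-free number of gradients;
5. the resulting guarantee for training ReLU networks; and
6. the exact $3/2$ law for one block.

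Section 2 reviews related work and Section 3 states the results. Section 4 gives the algorithm, and Section 5 summarizes the results and their limits. All proofs are in Appendix A.

## 2 Related Work

Training even one ReLU is NP-hard in the worst case (Goel et al. 2021). With Gaussian inputs, sums of ReLUs have spurious population minima (Safran and Shamir 2018). For smooth losses, Montanari and Saeed (2026) give conditions under which the empirical landscape becomes trivial. For nonsmooth losses, a benign population landscape need not transfer to the sample (Wang, Díaz, and Jiang 2026). Our guarantee does not rely on the absence of local minima.

**One Weight Vector.** For spherical spin glasses, concavity of $(\xi'')^{-1/2}$ is the classical criterion for full replica symmetry breaking (Talagrand 2006; Chen and Sen 2017). Subag (2021) showed that in this case a path of small orthogonal steps reaches the ground state. Montanari (2019) and El Alaoui, Montanari, and Sellke (2021) developed message-passing versions, and Sellke (2024) added an external field. Isotropic random potentials with quadratic confinement were analyzed by Fyodorov and Sommers (2007) and Klimovsky (2012). The one-block case of our formula is a specialization of this theory. Without concavity, as in the pure 4-spin model, Lipschitz algorithms can fall short (Huang and Sellke 2022).

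**Many Weight Vectors.** Ko (2020) proves a Parisi formula for spherical vector spins, and Auffinger and Zhou (2022) study its optimizers. Huang and Sellke (2023, 2024) determine and attain the best value of Lipschitz algorithms in multi-species models. Ben Arous and Kivimae (2024) study replica symmetry breaking for translation-invariant elastic manifolds. Montanari and Zhou (2024) analyze message passing for several projections of Gaussian data. We know of no earlier termwise criterion under which the algorithmic value equals the true optimum for general vector spins.

**Borrowed Tools.** Our algorithm is a matrix version of the incremental methods above. We analyze it by Gaussian conditioning, as in Bolthausen (2014). The upper bound starts from Guerra's (2003) interpolation, and the passage from a Parisi minimizer to a fixed point follows an idea of Chen and Mourrat (2023). The new step excludes jumps of the matrix order parameter by taking a geometric mean of the stability inequalities at the two ends of a jump.

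## 3 Derivations

Parameters form a matrix $W\in\mathbb R^{d\times m}$ whose columns are blocks or neurons. We fix $m$ and let $d\to\infty$. We write $\langle A,B\rangle=\operatorname{tr}A^TB$, and $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms.

A *frame* is a matrix $U$ with $d$ rows and $U^TU=dI$. Known directions, such as the current gradient, are spanned by a frame $E$ with a fixed number of columns, possibly zero. Put
$$M=E^TW/d,\qquad Q=W^TW/d,\qquad R=W^TW'/d .$$
If $W$ and $W'$ share the Gram matrix $Q\succ0$, their overlap $R$ lies in $\mathcal R=\{Q^{1/2}BQ^{1/2}:\|B\|\le1\}$.

**Glass Kernels.** A *glass kernel* is a function on $\mathcal R$ of the form
$$\xi(R)=\sum_{j=1}^J\xi_j(\langle S_j,R\rangle),$$
with nonzero $m\times m$ matrices $S_j$, that has two properties.

- **(K1)** $\xi(R)=\sum_{\nu\ge0}\langle C_\nu,R^{\otimes\nu}\rangle$, where $C_\nu\succeq0$ and $\sum_\nu\nu\langle C_\nu,Q^{\otimes\nu}\rangle<\infty$.
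- **(K2)** In the interior of $I_j=\{\langle S_j,R\rangle:R\in\mathcal R\}$, the function $\xi_j$ is smooth, $\xi_j''>0$, and $(\xi_j'')^{-1/2}$ is concave.

Property (K1) says that $\xi$ is the covariance of a vector spin glass. Property (K2) is the scalar criterion, applied to each term. The $S_j$ need not commute or be symmetric.

**Glassy Losses.** A sequence of random losses on the ball $|W|^2\le r^2d$ is *glassy* if
$$\mathcal L(W)=d\,\Phi(M,Q)-X(W)+o(d),\qquad \nabla\mathcal L(W)=b(W)-g(W)+o(\sqrt d),$$
with the following ingredients. The function $\Phi$ is continuous. The term $b$ and the errors are deterministic, the errors are uniform, and the columns of $b(W)$ lie in the column span of $E$ and $W$. The pair $(X,g)$ is centered and jointly Gaussian, with
$$\mathbb E\,(X(W)-X(W'))^2\le C|W-W'|^2.\tag{1}$$
For each $Q\succ0$ there is a glass kernel $\xi=\xi_Q$ such that, uniformly over $W,W'$ with Gram matrix $Q$,
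$$\mathbb E\,X(W)X(W')=d\,\xi(R)+o(d),\tag{2}$$
$$\mathbb E\,\langle g(W),V\rangle X(W')=\langle\nabla\xi(R),V^TW'\rangle+o(\sqrt d)|V|\quad\text{if }V^TW=0,\tag{3}$$
$$\mathbb E\,\langle g(W),V\rangle\langle g(W'),V'\rangle=\langle\nabla\xi(R),V^TV'\rangle+o(1)|V||V'|\quad\text{if }V^TW=V^TW'=0.\tag{4}$$

Two models motivate this definition.

**The Gradient Glass.** Here $W$ is a displacement from the current parameters, and
$$\mathcal L(W)=\langle E\gamma,W\rangle+\tfrac12\operatorname{tr}(WHW^T)-X(W).\tag{5}$$
The current gradient is $E\gamma$, for a fixed matrix $\gamma$. The coupling $H$ is any symmetric $m\times m$ matrix. Choose densities $\rho_j>0$, exponents $p_j\in(0,2)$ and nonzero $S_j\succeq0$, and set $\|W\|_j^2=\langle S_j,W^TW\rangle/d$. The centered Gaussian field $X$ has covariance
$$d\sum_j\frac{\rho_j}{2p_j+4}\Big[\|W-W'\|_j^{p_j+2}-\|W\|_j^{p_j+2}-\|W'\|_j^{p_j+2}+(p_j+2)\big(\|W\|_j^{p_j}+\|W'\|_j^{p_j}\big)\langle S_j,R\rangle\Big].\tag{6}$$
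For one block with $S=1$, this gives $v(\lambda)=\rho\lambda^p(1+p/d)$ for the glass term.

The case $p_j=1$ is the Gaussian form of the ReLU model of Duersch et al. A unit whose input moves from $y$ to $y+a$ leaves the remainder $e(y,a)=(y+a)_+-y_+-a1_{y>0}$, and
$$\int e(y,a)e(y,a')\,dy=\tfrac1{12}\big(|a-a'|^3-|a|^3-|a'|^3+3aa'(|a|+|a'|)\big).$$
Averaging over a Gaussian boundary normal with row covariance $S_j$ gives a multiple of the bracket in (6). We do not make their further coordinatewise approximation.

**The ReLU Network.** Let $f_W(z)=\sum_{j=1}^m(w_j\cdot z/\sqrt d)_+$. Nonnegative outer weights can be absorbed into $W$. Draw independent $z_i\sim N(0,I_d)$ and $\epsilon_i\sim N(0,1)$ for $i\le n$, and set $y_i=f_*(E^Tz_i/\sqrt d)+\sigma\epsilon_i$ with $f_*$ Lipschitz. We assume
$$n/d\to\infty,\qquad \sigma^2=s^2n/d,\qquad s>0\text{ fixed}.$$
This is the noise level at which fitting the noise and fitting the target have comparable effects on the loss. Up to an additive constant, the scaled training loss is
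$$\mathcal L(W)=\frac d{2n}\sum_{i=1}^n\big[(f_W(z_i)-y_i)^2-\sigma^2\epsilon_i^2\big].\tag{7}$$
Gradients are those of backpropagation.

**Theorem 1 (Glass Kernels from ReLUs).** *The loss (5) is glassy. So is the loss (7), conditionally on inputs from a set whose probability tends to one.*

We next describe what an optimizer can gain. Fix $M$ and $Q\succ M^TM$. A *chain* is a finite sequence
$$M^TM=q_0\preceq q_1\preceq\dots\preceq q_T=Q,$$
which prescribes the Gram matrices of the iterates. Define
$$a_0=\nabla\xi(q_0),\qquad a_t=\nabla\xi(q_t)-\nabla\xi(q_{t-1}),\qquad b_t=q_{t+1}-q_t .$$
These matrices are positive semidefinite by (K1). In round $t$, the new gradient information has covariance $a_t$ and the step has covariance $b_t$. Their best alignment is
$$\mathsf F(a,b)=\max_{O\text{ orthogonal}}\operatorname{tr}(a^{1/2}Ob^{1/2})=\operatorname{tr}\,(a^{1/2}ba^{1/2})^{1/2}.$$
The *gain* of the chain is $\sum_{t<T}\mathsf F(a_t,b_t)$. Let $\mathcal E(M,Q)$ be the supremum of the gain over all chains.

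**Theorem 2 (Gain from Averaged Curvature).** *Fix a glassy loss and a chain. For all large $N$, Algorithm 1 uses $NT$ gradient evaluations and, with probability tending to one, returns $W_T$ with the prescribed $M$ and $Q$ and*
$$\Big|\frac{X(W_T)}d-\sum_{t<T}\mathsf F(a_t,b_t)\Big|\le \frac CN+o(1).$$
*The constant $C$ depends only on the chain and the kernel.*

Theorem 2 does not use (K2). With (K2), no configuration does better than the best chain.

**Theorem 3 (No Computational Gap).** *For every glassy loss, and all $Q\succ M^TM$ with $\operatorname{tr}Q\le r^2$,*
$$\frac1d\max\{X(W):E^TW=dM,\ W^TW=dQ\}\ \longrightarrow\ \mathcal E(M,Q)\quad\text{in probability}.$$

The smooth part of the loss depends only on $M$ and $Q$, so it remains to optimize over these small matrices.

**Theorem 4 (Global Minimum of a Glass).** *For every glassy loss, $d^{-1}\min\mathcal L$ converges in probability to*
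$$\mathcal L_*=\inf\{\Phi(M,Q)-\mathcal E(M,Q):\ Q\succ M^TM,\ \operatorname{tr}Q\le r^2\}.\tag{8}$$
*For every $\varepsilon>0$ there are $M$, a chain and $N$, all independent of $d$, for which Algorithm 1 returns $W$ with $\mathcal L(W)\le\min\mathcal L+\varepsilon d$, with probability tending to one.*

For (5), this solves the trust-region problem in a gradient glass, with $\Phi=\langle\gamma,M\rangle+\frac12\langle H,Q\rangle$. For networks, no trust region is needed.

**Theorem 5 (Globally Optimal ReLU Training).** *For the loss (7) and every width $m$, Theorem 4 holds with $r=\infty$.*

*In particular, suppose that the labels are independent $N(0,1)$ variables, independent of the inputs, and that $n/d\to\infty$. Let $\ell$ be the mean squared training error. For every $\varepsilon>0$, a number of full-batch gradients depending only on $m$ and $\varepsilon$ suffices to find $W$ with*
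$$\ell(0)-\ell(W)\ge(1-\varepsilon)\big(\ell(0)-\min\ell\big),$$
*with probability tending to one.*

For one block, the supremum over chains can be evaluated. The result agrees with the scalar formula of Chen and Sen (2017).

**Theorem 6 (Exact 3/2 Law).** *In (5), take $m=J=1$, $S_1=1$, $p_1=1$, $\rho_1=\rho$ and $H=h$. Let the gradient have squared norm $\gamma^2d$. Then, in probability,*
$$\frac1d\min_{|W|^2=\lambda^2d}\mathcal L(W)\ \longrightarrow\ \frac{h\lambda^2}2-\frac{1+\tau^2/6}{\sqrt{2\tau}}\,\sqrt\rho\,\lambda^{3/2},$$
*where $\tau$ is the smaller root of $\tau+2/\tau=4+4\gamma^2/(\rho\lambda)$.*

At $\gamma=0$ the coefficient is $c=\frac13(1+2\sqrt2)\sqrt{2-\sqrt2}\approx0.9767$. So from a point with zero gradient and $h>0$, a loss reduction of $\frac{27}{32}c^4\rho^2/h^3$ per parameter is still available.

## 4 Methods

Algorithm 1 evaluates gradients at probes placed around the current iterate. The probes contract toward the iterate as $q_t$ approaches $Q$.

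**Algorithm 1: Contracting Probes**

*Input:* $E$, $M$, a chain $(q_t)$, and the number of probes $N$.

Set $W_0=EM$ and $\bar g_{-1}=0$. For $t=0,\dots,T-1$:

1. By any fixed rule, choose $d\times m$ frames $U_{t,1},\dots,U_{t,N}$ orthogonal to one another, to $E$, and to all earlier frames.
2. Form the probes $W_{t,i}=W_t+U_{t,i}(Q-q_t)^{1/2}$ and the average $\bar g_t=-\frac1N\sum_i\nabla\mathcal L(W_{t,i})$.
3. Let $P_t$ project onto the orthogonal complement of $E$ and all frames chosen so far. Put
$$Z_t=P_t\big[(\bar g_t-\bar g_{t-1})a_t^{-1/2}+\Xi_t(I-\Pi_t)\big].$$
Here the inverse is a pseudoinverse, $\Pi_t$ projects onto the range of $a_t$, and $\Xi_t$ is a fresh standard Gaussian matrix.
4. Form the frame $U_t=\sqrt d\,Z_t(Z_t^TZ_t)^{-1/2}$.
5. Set $W_{t+1}=W_t+U_tO_tb_t^{1/2}$, where $O_t$ attains $\mathsf F(a_t,b_t)$.

*Output:* $W_T$.

**Role of Curvature.** For small steps, $a_t\approx\nabla^2\xi(q_t)[q_t-q_{t-1}]$. The difference $\bar g_t-\bar g_{t-1}$ then plays the role of a locally averaged Hessian applied to the previous step. In (7), the term $X$ is piecewise linear in $W$, so its pointwise Hessian vanishes almost everywhere and carries none of this information.

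**Cost.** Apart from the $NT$ gradients, the algorithm uses $O(d)$ arithmetic operations. The chain depends on the model and on $\varepsilon$, but not on $d$ or the random instance.

## 5 Summary

The scalar concavity criterion for spherical spin glasses extends, term by term, to coupled systems of weight vectors. Power-law gradient variations and the ReLU kernel both satisfy it. In these models the global minimum is given by (8), and averaged gradients reach it.

The results have limits. The number of blocks is fixed, and the Hessian in (5) has the form $H\otimes I_d$. The network has no biases or negative outer weights, either of which can violate (K2). When there is a target, its subspace is given to the algorithm and $f_*$ is used to choose the chain. We have not quantified the dependence on $\varepsilon$, and we report no experiments.

## Appendix A: Proofs

Constants $c,C>0$ do not depend on $d$. By (1), Dudley's bound and Gaussian concentration,
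$$\sup_{|W-W'|\le\varepsilon\sqrt d}|X(W)-X(W')|\le Cd\,\varepsilon\sqrt{\log(1/\varepsilon)}\tag{9}$$
for small fixed $\varepsilon$, both in expectation and with probability tending to one.

The function $\mathsf F$ is nonnegative and increasing in $b$. It satisfies $\mathsf F(ta,b)=\mathsf F(a,tb)=\sqrt t\,\mathsf F(a,b)$, and
$$\mathsf F(a,GaG)=\langle G,a\rangle\ \text{ for }G\succeq0,\qquad|\mathsf F(a,b)-\mathsf F(a',b)|\le\sqrt{\|a-a'\|_*\operatorname{tr}b}.\tag{10}$$
The inequality follows from Cauchy–Schwarz and the Powers–Størmer bound $|a^{1/2}-a'^{1/2}|^2\le\|a-a'\|_*$.

### Proof of Theorem 1

*The gradient glass.* Each bracket in (6) is a positive multiple of the Gram kernel of the functions $\omega\mapsto e^{i\omega\cdot x}-1-i\omega\cdot x$ in $L^2(|\omega|^{-dm-p_j-2}d\omega)$, where $x=WS_j^{1/2}/\sqrt d$. Hence $X$ exists. Its gradient $g$ is Hölder continuous in mean square, so $X$ has a $C^1$ version. Take $b=E\gamma+WH$.

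Fix $Q$, drop the index $j$ from $p$ and $\rho$, and put $\varsigma=\langle S_j,Q\rangle$. Then $I_j=[-\varsigma,\varsigma]$, and (2) holds exactly with
$$\xi_j(x)=\frac{\rho}{2p+4}\Big[(2\varsigma-2x)^{1+p/2}-2\varsigma^{1+p/2}+2(p+2)\varsigma^{p/2}x\Big].$$
All Taylor coefficients at zero are nonnegative and $\xi_j'(\varsigma)<\infty$. Since $S_j^{\otimes\nu}\succeq0$, (K1) follows. The function $(\xi_j'')^{-1/2}$ is proportional to $(\varsigma-x)^{(2-p)/4}$, which gives (K2).

If $V^TW=0$, the derivative of (6) in $W$ along $V$ is
$$\sum_j\tfrac{\rho_j}2\big(\|W\|_j^{p_j}+\|W'\|_j^{p_j}-\|W-W'\|_j^{p_j}\big)\langle S_j,V^TW'\rangle .$$
This is (3). Differentiating in $W'$ at a point where $V^TW'=0$ gives (4). For general $V$, differentiation gives
$$\mathbb E\langle g(W),V\rangle^2\le d\sum_j\rho_j(1+p_j)\|W\|_j^{p_j}\|V\|_j^2\le C|V|^2,$$
and (1) follows.

*The network.* Write $f_*(z)$ for $f_*(E^Tz/\sqrt d)$. Expanding (7) gives
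$$\mathcal L=\frac d{2n}\sum_i(f_W-f_*)(z_i)^2-X(W),\qquad X(W)=s\sqrt{d/n}\sum_i\epsilon_if_W(z_i).$$
Given the inputs, $X$ and its gradient $g$ are exactly Gaussian.

The covariances in (2)–(4), the first term of $\mathcal L$, and its gradient are combinations of empirical means of functions
$$1_{w\cdot z>0}1_{w'\cdot z>0}(v\cdot z)(v'\cdot z),\qquad |v|=|v'|=1,$$
where an indicator may be absent and a linear factor may be replaced by $f_*$. These means converge to their expectations uniformly, in probability.

To see this, clip the two unbounded factors at a level $L$. The clipped class is bounded and has uniform entropy $O(d\log(1/\varepsilon))$, so its deviation is $O_L(\sqrt{d/n})$. The sample covariance tends to $I$ in operator norm. Therefore the empirical mean of $(v\cdot z)^2-\min\{(v\cdot z)^2,L^2\}$ converges uniformly to a number that vanishes as $L\to\infty$. Cauchy–Schwarz now removes the clipping. The bound on the sample covariance also gives (1).

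It remains to compute expectations. The function $\Phi=\frac12\mathbb E(f_W-f_*)^2$ depends continuously on $(M,Q)$, and the columns of its expected gradient lie in the span of $E$ and $W$. The kernel is
$$\xi(R)=s^2\sum_{i,j}\sqrt{Q_{ii}Q_{jj}}\;\kappa\Big(\frac{R_{ij}}{\sqrt{Q_{ii}Q_{jj}}}\Big),\qquad\kappa(x)=\frac{\sqrt{1-x^2}+(\pi-\arccos x)x}{2\pi}$$
(Cho and Saul 2009). The derivative $\kappa'(x)$ is the probability that two standard normals with correlation $x$ are both positive. Gaussian integration by parts along the columns of $V$ therefore gives (3) and (4).

The Taylor coefficients $\kappa_\nu$ are nonnegative and $\kappa'(1)=1/2$. So (K1) holds with $C_\nu=s^2\kappa_\nu c_\nu c_\nu^T$, where $c_\nu=\sum_iQ_{ii}^{(1-\nu)/2}e_i^{\otimes\nu}$. Finally,
$$\kappa''(x)^{-1/2}=\sqrt{2\pi}\,(1-x^2)^{1/4}$$
is concave on all of $(-1,1)$. This is (K2) for the matrices $e_ie_j^T$. ∎

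### Proof of Theorem 2

By orthogonality of the frames, every probe has Gram matrix $Q$. Distinct probes from rounds $s\le t$ have overlap $q_s$, and a probe from round $t$ has overlap $q_t$ with $W_T$. Below, $e$ denotes any quantity of size $O(1/N)+o(1)$.

Represent $X$, $g$ and the $\Xi_t$ through one isonormal Gaussian process $\mathcal W$ on a Hilbert space. Let $\mathcal V_t=\{V:P_tV=V\}$. The projection $P_t$ annihilates $b$ at every probe so far. Hence, for $V\in\mathcal V_t$,
$$\langle Z_t,V\rangle=\mathcal W(L_tV)+o(\sqrt d)|V|,$$
where the linear map $L_t$ and the error are determined by the earlier rounds.

Regard the probes as fixed, and let $V\in\mathcal V_t$ and $s,s'\le t$. By (4), the Gaussian parts of $\langle\bar g_s,V\rangle$ and $\langle\bar g_{s'},V'\rangle$ have covariance
$$\langle\nabla\xi(q_{\min(s,s')}),V^TV'\rangle+e|V||V'|.$$
The $O(1/N)$ error comes from pairing a probe with itself. Taking differences gives
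$$\langle L_tV,L_sV'\rangle=1_{s=t}\langle V,V'\rangle+e|V||V'|.$$

For large $N$, block Gram–Schmidt therefore produces isometries $\hat L_t$ on $\mathcal V_t$ with mutually orthogonal ranges and $\|L_t-\hat L_t\|=e$. Each $\hat L_t$ is determined by the earlier rounds, and the range of $L_t$ lies in the sum of the ranges of $\hat L_0,\dots,\hat L_t$.

Define $\Gamma_t\in\mathcal V_t$ by $\langle\Gamma_t,V\rangle=\mathcal W(\hat L_tV)$. By induction, the run through round $t$ is a function of $\Gamma_0,\dots,\Gamma_t$, and $\Gamma_t$ is conditionally standard Gaussian on $\mathcal V_t$. This space has bounded codimension, so $\Gamma_t^T\Gamma_t/d\to I$. With probability tending to one, $|Z_t-\Gamma_t|=e\sqrt d$, and hence $|U_t-\Gamma_t|=e\sqrt d$.

Write $X(W_T)=\mathcal W(\phi)$, where $|\phi|^2=O(d)$. Given all the $\Gamma_t$, this variable has variance $O(d)$ and mean
$$\sum_t\langle\hat L_t\Gamma_t,\phi\rangle=\sum_t\langle L_tU_t,\phi\rangle+ed.$$
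Apply (3) with $V=U_ta_t^{-1/2}$ and use $U_t^TW_T=dO_tb_t^{1/2}$. This gives
$$\langle L_tU_t,\phi\rangle=d\operatorname{tr}(a_t^{1/2}O_tb_t^{1/2})+o(d)=d\,\mathsf F(a_t,b_t)+o(d).\qquad∎$$

### Proof of Theorem 3

Theorem 2 gives the lower bound. By Gaussian concentration, it suffices to bound the expected maximum from above.

**Step 1: Regularization.** Subtract $EM$ from $W$, replace $Q$ by $Q-q_0$, and replace $\xi$ by $\xi(q_0+\cdot)$. This preserves (K2). It also preserves (K1), because contracting a positive semidefinite $C_\nu$ against copies of $q_0\succeq0$ leaves it positive semidefinite. So we may assume that $q_0=0$, and we write $\mathcal E(\xi)$ for the best gain.

For small $\varepsilon>0$, put $S_0=I$ and
$$\tilde\xi(R)=\xi((1-\varepsilon)R)+\xi_0(\operatorname{tr}R),\qquad\xi_0(x)=\varepsilon\big(\sqrt{2\operatorname{tr}Q}-\sqrt{2\operatorname{tr}Q-x}\big).$$
This is a glass kernel within $C\varepsilon$ of $\xi$. By (K1), there is a Gaussian field $\tilde X$ with covariance exactly $d\tilde\xi(R)$.

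Take an $\varepsilon\sqrt d$-net $\mathcal N$ of the constraint set with $\log|\mathcal N|\le Cd\log(1/\varepsilon)$. If the increment variances of two centered Gaussian fields on $\mathcal N$ differ by at most $\beta$, their expected maxima differ by at most $\sqrt{\beta\log|\mathcal N|}$ (Chatterjee 2005). With (2) and (9), this gives
$$\mathbb E\max X\le\mathbb E\max_{\mathcal N}\tilde X+Cd\sqrt{\varepsilon\log(1/\varepsilon)}$$
for large $d$.

Also $\mathcal E(\tilde\xi)\le\mathcal E(\xi)+C\sqrt\varepsilon$. Indeed, by (10) and Cauchy–Schwarz, removing $\xi_0$ changes any gain by at most $C\sqrt\varepsilon$. The remaining gain is at most that of the chain $(1-\varepsilon)q_t$, followed by $Q$, for the kernel $\xi$.

It therefore suffices to prove $\mathbb E\max_{\mathcal N}\tilde X\le d\,\mathcal E(\tilde\xi)$. We drop the tildes and let constants depend on $\varepsilon$. Now each $\xi_j$, $0\le j\le J$, is smooth and satisfies (K2) on a compact interval $\hat I_j$ containing $I_j$ in its interior. The function $(\xi_0'')^{-1/2}$ is strictly concave.

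By (K1), $\nabla\xi$ is symmetric at symmetric arguments. All derivatives of $\xi$ at positive semidefinite points, along positive semidefinite directions, are nonnegative. In particular, $\nabla^2\xi(q)$ preserves the positive semidefinite cone. The term $\xi_0$ makes this positivity strict: for $0\preceq q\preceq q'\preceq Q$ and $\delta=q'-q$,
$$\nabla\xi(0)\succeq c_0I,\qquad\nabla\xi(q')-\nabla\xi(q)\succeq c_0(\operatorname{tr}\delta)I,\tag{11}$$
$$\nabla^2\xi(q')[\delta]-\big(\nabla\xi(q')-\nabla\xi(q)\big)\succeq c_0(\operatorname{tr}\delta)^2I.\tag{12}$$

**Step 2: An interpolation bound.** Fix a small $\eta>0$, and set $K=\lceil\eta^{-2}\rceil$ and $\mu_k=k\eta$. Constants below do not depend on $\eta$. We write $\Delta$ for backward differences in $k$.

For $y\in\prod_j\xi_j'(\hat I_j)$, define
$$\theta(y)=\sum_j\max_{x\in\hat I_j}\big(y_jx-\xi_j(x)\big).$$
Then $\theta$ is convex and $\partial_j\theta(y)=(\xi_j')^{-1}(y_j)$.

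Call $y_0,\dots,y_K$ *feasible* if $y_{Kj}=\xi_j'(\langle S_j,Q\rangle)$, and the matrices $u_k=\sum_jy_{kj}S_j$ are symmetric with
$$\tfrac12c_0I\preceq u_0\preceq\dots\preceq u_K.$$
The feasible set is nonempty, compact and convex. Given also $A_0\succ0$, put
$$A_k=A_{k-1}+\mu_k\Delta u_k,\qquad G_k=A_k^{-1},\qquad\theta_k=\theta(y_k),$$
and define $\mathcal P$ by
$$2\mathcal P=\langle A_K,Q\rangle+\langle G_0,u_0\rangle+\sum_{k=1}^K\Big(\frac1{\mu_k}\log\frac{\det A_k}{\det A_{k-1}}-\mu_k\Delta\theta_k\Big).\tag{13}$$
We claim that $\mathbb E\max_{\mathcal N}X\le d\mathcal P$.

We use the Ruelle cascade identity (Panchenko 2013, Theorem 2.9). For $0<\zeta_1<\dots<\zeta_K<1$, there are random probability weights $v_\alpha$, $\alpha\in\mathbb N^K$, with the following property. Attach independent standard Gaussian vectors $\omega$ to the vertices of the tree, and let $\psi_K$ be Lipschitz. Then
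$$\mathbb E\log\sum_\alpha v_\alpha e^{\psi_K(\omega_{\alpha|1},\dots,\omega_{\alpha|K})}=\psi_0,\qquad\text{where }\psi_{k-1}=\zeta_k^{-1}\log\mathbb E_{\omega_k}e^{\zeta_k\psi_k}.$$

Take $\zeta_k=\mu_k/\beta$ with $\beta>\mu_K$. Write $\theta_k=\theta_k^+-\theta_k^-$, with both sequences nonnegative and nondecreasing. Construct independent Gaussian fields $z_\alpha\in\mathbb R^{d\times m}$ and $\chi_\alpha^\pm\in\mathbb R$ by summing independent increments along the tree, including one at the root. When $\alpha$ and $\alpha'$ agree to depth exactly $k$, the independent rows of $z$ have cross-covariance $u_k$, and $\chi^\pm$ has covariance $d\theta_k^\pm$.

Compare the fields $X(W)+\chi_\alpha^+$ and $\langle z_\alpha,W\rangle+\chi_\alpha^-$. The first covariance minus the second equals
$$d\big(\xi(R)+\theta_k-\langle u_k,R\rangle\big).$$
This is nonnegative by the definition of $\theta$, and it vanishes on the diagonal. By Gaussian interpolation, the functional $\beta^{-1}\mathbb E\log\sum_{\alpha,W}v_\alpha e^{\beta(\cdot)}$ is no larger for the first field than for the second.

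For the first field, the functional is at least $\mathbb E\max_{\mathcal N}X+\frac d2\sum_k\mu_k\Delta\theta_k^+$. For the second, replace the sum over $W$ by $|\mathcal N|$ times its largest term and apply the cascade identity. The recursion is monotone, so within it we may use
$$\max_{W\in\mathcal N}\langle z,W\rangle\le\tfrac d2\langle A_K,Q\rangle+\tfrac12\operatorname{tr}(zG_Kz^T).$$
For a row $z$ and $\omega\sim N(0,\Delta u_k)$,
$$\frac1{\mu_k}\log\mathbb E\,e^{\frac{\mu_k}2(z+\omega)G_k(z+\omega)^T}=\frac12zG_{k-1}z^T+\frac1{2\mu_k}\log\frac{\det A_k}{\det A_{k-1}}.$$
The root contributes $\frac d2\langle G_0,u_0\rangle$, and $\chi^-$ contributes $\frac d2\sum_k\mu_k\Delta\theta_k^-$. Letting $\beta\to\infty$ proves the claim.

**Step 3: The minimizer is a fixed point.** For fixed $\eta$, we have $2\mathcal P\ge\langle A_0,Q\rangle+\frac12c_0\operatorname{tr}G_0$ minus a constant. So $\mathcal P$ attains its minimum. For any feasible point, define matrices
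$$p_0=G_0u_0G_0,\qquad\Delta p_k=\frac{G_{k-1}-G_k}{\mu_k}=G_{k-1}\Delta u_kG_k\succeq0.\tag{14}$$
At a minimizer, shifting all $A_k$ by the same symmetric matrix gives $p_K=Q$. Thus $p_0\preceq Q$, which implies $\|G_0\|\le C$.

Now hold $A_K$ fixed and move $y_k$, for some $k<K$, with velocity $y$. Let $Y=\sum_jy_jS_j$ be symmetric. The velocity of $A_l$ is $\eta Y$ for $l<k$, is $(\eta+\mu_k)Y$ for $l=k$, and is zero for $l>k$. Substituting into (13) gives, at every feasible point,
$$2\dot{\mathcal P}=\eta\big(\nabla\theta(y_k)\cdot y-\langle p_k,Y\rangle\big).\tag{15}$$

Work from now on at a minimizer. Put $x_{kj}=(\xi_j')^{-1}(y_{kj})$ and $x'_{kj}=\langle S_j,p_k\rangle$. By (11), the sequence $y'_{kj}=\xi_j'(x'_{kj})$ is feasible. The derivative toward it is nonnegative, so
$$\sum_{k<K}\sum_j(x_{kj}-x'_{kj})\big(\xi_j'(x'_{kj})-\xi_j'(x_{kj})\big)\ge0.$$
Each $\xi_j'$ is strictly increasing, so $x=x'$. Hence $u_k=\nabla\xi(p_k)$ for all $k$, and (15) vanishes.

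**Step 4: Stability.** Let $D_k$ be the diagonal matrix with entries $\xi_j''(\langle S_j,p_k\rangle)$. For $y\in\mathbb R^{J+1}$, let $Y$ denote the symmetric part of $\sum_jy_jS_j$. Let $k<K$, and suppose that $k=0$, or $\Delta p_k\ne0$, or $\Delta p_{k+1}\ne0$. We claim that
$$\operatorname{tr}(G_kYG_kY)\le(1+C\eta)\,y^TD_k^{-1}y\qquad\text{for all }y.\tag{16}$$

The linear map $\delta\mapsto G_k\nabla^2\xi(p_k)[\delta]G_k$ on symmetric matrices preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, its spectral radius $\lambda$ has an eigenvector $\delta\succeq0$. Since $AB$ and $BA$ have the same nonzero eigenvalues, $\lambda$ is the best constant that can replace $1+C\eta$ in (16). It is attained at $y_j=(D_k)_{jj}\langle S_j,\delta\rangle$, for which $Y=\nabla^2\xi(p_k)[\delta]\succeq0$. So it suffices to prove (16) for this $y$.

By (11), we have $u_0\succ\frac12c_0I$, and $\Delta u_l\succ0$ whenever $\Delta p_l\neq0$. Thus a small move of $y_k$ along $y$ or along $-y$ is feasible. The first derivative vanishes, so the second is nonnegative. By (15), this means
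$$\langle\dot p_k,Y\rangle\le y^TD_k^{-1}y.$$
Write $T_l=\operatorname{tr}(G_lYG_lY)$. Differentiating (14) gives
$$\langle\dot p_k,Y\rangle=T_k-2\eta\operatorname{tr}(G_0Yp_0Y)-\eta\sum_{l=1}^k\frac{T_{l-1}-T_l}{\mu_l}.$$
Moreover,
$$\frac{T_{l-1}-T_l}{\mu_l}=\operatorname{tr}\big((G_{l-1}+G_l)Y\Delta p_lY\big)\le2\operatorname{tr}(G_0Y\Delta p_lY).$$
Hence $\langle\dot p_k,Y\rangle\ge T_k-2\eta\operatorname{tr}(G_0YQY)\ge T_k-C\eta\,y^TD_k^{-1}y$. This proves (16).

**Step 5: There are no large jumps.** We show that
$$\max_{1\le k\le K}\operatorname{tr}\Delta p_k\to0\qquad\text{as }\eta\to0.\tag{17}$$
For the last step, (14) gives $\Delta p_K\preceq G_0/\mu_K\preceq C\eta I$. Now let $1\le k<K$ and $\Delta p_k\ne0$. Then (16) holds at both $k-1$ and $k$. Write $D=D_{k-1}$ and $D'=D_k$.

Choose an invertible $\Omega$ and $\Lambda=\operatorname{diag}(\lambda_a)$ with $G_{k-1}=\Omega\Omega^T$ and $G_k=\Omega\Lambda\Omega^T$. With $\hat Y=\Omega^TY\Omega$, the left sides of (16) at the two ends are
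$$\sum_{a,b}\hat Y_{ab}^2\qquad\text{and}\qquad\sum_{a,b}\lambda_a\lambda_b\hat Y_{ab}^2 .$$
Define a symmetric matrix $B$ by
$$y^TBy'=\sum_{a,b}\sqrt{\lambda_a\lambda_b}\,\hat Y_{ab}\hat Y'_{ab}.$$
Cauchy–Schwarz and (16) give $\|D^{1/2}BD'^{1/2}\|\le1+C\eta$. Because $D$ and $D'$ are diagonal, this matrix is similar to the symmetric matrix $(DD')^{1/4}B(DD')^{1/4}$. The norm of a symmetric matrix is its spectral radius. Therefore
$$y^TBy\le(1+C\eta)\,y^T(DD')^{-1/2}y.\tag{18}$$

Apply (18) to the jump $w=\Delta y_k$, and put $\delta_j=\langle S_j,\Delta p_k\rangle$. The matrix $\Omega^T\Delta u_k\Omega=(\Lambda^{-1}-I)/\mu_k$ is diagonal. So, by (14),
$$w^TBw=\operatorname{tr}(G_{k-1}\Delta u_kG_k\Delta u_k)=\langle\Delta u_k,\Delta p_k\rangle=\sum_jw_j\delta_j.$$
We conclude that
$$\sum_jw_j\delta_j\le(1+C\eta)\sum_j\frac{w_j^2}{\sqrt{D_{jj}D'_{jj}}}.\tag{19}$$

Property (K2) gives the opposite inequality for each term. If $f>0$ is concave, it lies above its chord on $[x,x']$, so the average of $f^{-2}$ over this interval is at most $1/(f(x)f(x'))$. Taking $f=(\xi_j'')^{-1/2}$ gives $0<w_j/\delta_j\le\sqrt{D_{jj}D'_{jj}}$ whenever $\delta_j\neq0$. Thus every deficit
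$$w_j\delta_j-w_j^2\big/\sqrt{D_{jj}D'_{jj}}$$
is nonnegative, and by (19) the deficits sum to at most $C\eta$.

The deficit for $j=0$ is a fixed continuous function of $(\operatorname{tr}p_{k-1},\operatorname{tr}p_k)\in[0,\operatorname{tr}Q]^2$. By strict concavity, it is positive off the diagonal. Compactness gives (17).

**Step 6: The initial point is reachable.** Iterate $q^{(0)}=0$ and $q^{(i+1)}=G_0\nabla\xi(q^{(i)})G_0$. This map is monotone and fixes $p_0$. So the iterates increase to a fixed point $q_*\preceq p_0$. Put
$$\delta=p_0-q_*,\qquad Y'=\nabla\xi(p_0)-\nabla\xi(q_*),\qquad Y=\nabla^2\xi(p_0)[\delta].$$
Then $\delta=G_0Y'G_0$. Inequality (16) at $k=0$ gives $\langle Y,G_0YG_0\rangle\le(1+C\eta)\langle Y,\delta\rangle$, that is,
$$\langle Y,G_0(Y-Y')G_0\rangle\le C\eta\,\langle Y,G_0Y'G_0\rangle.$$
By (12), the left side is at least $c_0(\operatorname{tr}\delta)^2\langle Y,G_0^2\rangle$. The right side is at most $C\eta\langle Y,G_0^2\rangle$. If $\delta\ne0$ then $Y\succ0$, so in all cases $\operatorname{tr}\delta\le C\sqrt\eta$.

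**Step 7: A chain that matches the bound.** Form a chain from $q^{(0)},\dots,q^{(n)}$, then $p_0$, and then $n$ equal steps along each segment from $p_{k-1}$ to $p_k$.

By (10), the first $n$ steps gain $\langle G_0,\nabla\xi(q^{(n-1)})\rangle$. Within segment $k$, every step except the first has
$$b=\Delta p_k/n,\qquad a=\big(\Delta u_k+O((\operatorname{tr}\Delta p_k)^2)\big)/n.$$
All remaining steps have nonnegative gain. The diagonalization in Step 5, with $\Lambda\preceq I$, shows that $\Delta p_k\succeq G_k\Delta u_kG_k$. Hence $\mathsf F(\Delta u_k,\Delta p_k)\ge\langle G_k,\Delta u_k\rangle$. Letting $n\to\infty$ and using (10) and Step 6, we obtain
$$\mathcal E(\xi)\ge\langle G_0,u_0\rangle+\sum_k\langle G_k,\Delta u_k\rangle-C\sqrt\eta-C\sum_k(\operatorname{tr}\Delta p_k)^{3/2}.\tag{20}$$

We now bound (13). Convexity of $\theta$ gives $\mu_k\Delta\theta_k\ge\langle\Delta A_k,p_{k-1}\rangle$. Summation by parts and (14) then give
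$$\langle A_K,Q\rangle-\sum_k\mu_k\Delta\theta_k\le\langle A_0,p_0\rangle+\sum_k\langle A_k,\Delta p_k\rangle=\langle G_0,u_0\rangle+\sum_k\langle G_{k-1},\Delta u_k\rangle.$$
By concavity of $\log\det$, the $k$th logarithmic term in (13) is at most $\langle G_{k-1},\Delta u_k\rangle$. Therefore
$$\mathcal P\le\langle G_0,u_0\rangle+\sum_k\langle G_{k-1},\Delta u_k\rangle.\tag{21}$$

The sums of inner products in (20) and (21) differ by at most $\operatorname{tr}G_0\cdot\max_k\|\Delta u_k\|$. By (17), this difference and the errors in (20) vanish as $\eta\to0$. So $\limsup_{\eta\to0}\min\mathcal P\le\mathcal E(\xi)$, and Step 2 completes the proof. ∎

### Proof of Theorem 4

Every $W$ in the ball can be written as $EM+U(Q-M^TM)^{1/2}$, with $U$ a frame orthogonal to $E$. For each $\varepsilon>0$ we can therefore choose finitely many pairs $(M,Q)$ from (8), independent of $d$, whose constraint sets come within $\varepsilon\sqrt d$ of every point of the ball.

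Apply Theorem 3 to each pair. With (9) and the uniform continuity of $\Phi$, letting $\varepsilon\to0$ gives $d^{-1}\min\mathcal L\ge\mathcal L_*-o(1)$ in probability.

Conversely, choose a pair and a chain whose value is within $\varepsilon/4$ of $\mathcal L_*$. Apply Theorem 2 with $C/N<\varepsilon/4$. ∎

### Proof of Theorem 5

The units are nonnegative, so $f_W^2\ge\sum_j(w_j\cdot z/\sqrt d)_+^2$. By the uniform convergence in the proof of Theorem 1, the empirical mean of $f_W^2$ is at least $|W|^2/(4d)$ for all $W$. By homogeneity, (1) and Dudley's bound, $X(W)\le C\sqrt d\,|W|$ for all $W$. Both statements hold with probability tending to one.

On this event, $\mathcal L(W)\ge c|W|^2-Cd$ and $\mathcal L(0)\le Cd$. So all global minimizers lie in a fixed ball, and Theorem 4 applies with any large $r$.

For pure noise, multiply the labels and $W$ by $\sigma=\sqrt{n/d}$. This gives (7) with $f_*=0$, $s=1$ and $E$ empty, and it multiplies all loss reductions by the same factor. Here $\mathcal L_*<0$: at $Q=t^2I$ we have $\Phi=O(t^2)$, while the one-step chain gains a positive multiple of $t$. Apply Theorem 4 with accuracy $\varepsilon|\mathcal L_*|/2$. ∎

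### Proof of Theorem 6

By rotation invariance, we may replace the gradient by an independent $N(0,\gamma^2I_d)$ vector and absorb it into $X$. This changes the minimum by $o(d)$. After dividing by $\sqrt\rho\,\lambda^{3/2}$ and rescaling to $Q=1$, the kernel satisfies
$$\xi'(q)=1+\frac{\gamma^2}{\rho\lambda}-\frac{\sqrt{2-2q}}2,\qquad\xi''(q)=\frac1{2\sqrt{2-2q}}.$$
The point $q_*=1-\tau^2/2$ solves $\xi'(q_*)=q_*\xi''(q_*)$. We claim that
$$\mathcal E=q_*\sqrt{\xi''(q_*)}+\int_{q_*}^1\sqrt{\xi''(q)}\,dq=\frac{1+\tau^2/6}{\sqrt{2\tau}}.$$

For the lower bound, iterate $q\mapsto\xi'(q)/\xi''(q_*)$ from zero. The map is strictly convex and tangent to the identity at $q_*$, so the iterates increase to $q_*$ and their gain tends to the first term. Fine steps from $q_*$ to $1$ gain the integral.

For the upper bound, let $G(q)=\xi''(\max(q,q_*))^{-1/2}$, which is nonincreasing. Apply $2\sqrt{a_tb_t}\le a_tG(q_t)+b_t/G(q_t)$ to every step with $b_t>0$. Twice the gain is then at most
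$$G(0)\xi'(0)+\int_0^1\big(G\xi''+1/G\big)\,dq,$$
which is twice the claimed value. Theorem 3 finishes the proof. ∎
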